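# A SELF-CONCORDANT PROXIMAL APPROACH WITH NEARLY OPTIMAL DETERMINISTIC NEWTON COMPLEXITY FOR LINEAR-QUADRATIC CONTROL WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Newton systems are needed to solve uniformly convex linear-quadratic control problems with pointwise state constraints. We assume a known Slater point and states in $C^{0,\beta}(\overline\Omega)$, where $0<\beta\le1$ and $\Omega\subset\mathbb R^d$ is bounded and satisfies the cone condition. We propose a path-following method in function space that combines barrier terms on small patches with a proximal term. After $T$ exactly solved Newton systems, initialization included, it returns a feasible control whose objective error and squared control error are $O(T^{-3-4\beta/d})$, up to logarithmic factors. We also show that this exponent is optimal in the worst case among deterministic methods that access the control operator only through Newton systems. The lower bound holds, in particular, for Poisson's equation in three dimensions with a general bounded control operator.

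**Key words.** optimal control, state constraints, self-concordance, proximal point method, complexity

## 1. Introduction

This paper is concerned with the complexity of Newton-based methods for

$$
\text{(P)}\qquad \min_{(y,u)\in Y\times U}\ Q(y,u)+\frac\alpha2\|u\|_U^2\quad\text{s.t.}\quad y\ge y_a\ \text{in }\overline\Omega,\qquad Ay+Bu=g .
$$

We work in the setting of Kruse and Ulbrich [11], which is recalled in Assumption 2.1. Its main features are a convex quadratic $Q$, an invertible $A$, a Slater point, and an embedding $Y\hookrightarrow C^{0,\beta}(\overline\Omega)$ with $\Omega\subset\mathbb R^d$. It includes distributed and boundary control of linear elliptic PDEs. We ask how many Newton systems are needed to make the objective error and the squared control error at most $\delta$.

Convergence in function space is known for Moreau–Yosida regularization [6], Lavrentiev regularization [13], and barrier methods [18]. Complexity bounds for a barrier method with first-order inner iterations are derived in [2] under additional hypotheses on the barrier path. The work closest to ours is [11]. There, the state constraints are replaced by one smoothed minimum with parameter $\varepsilon$, following [20]. The main results [11, Theorems 3.30 and 3.34] give linear convergence to a control at distance $O(\sqrt{\varepsilon(1+|\ln\varepsilon|)})$ from the solution. They require a centered starting point, and the cost of finding one is governed by a barrier parameter of order at least $\varepsilon^{-2}$ [11, Lemma 3.12, Remark 2.52]. Even the square root of this parameter amounts to about $\delta^{-1}$ Newton steps. For a variant with $\varepsilon\to0$, that paper points to the thesis [10], which we could not consult.

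Finite-dimensional optimization provides two stronger benchmarks, which we quote without logarithms. Ball acceleration minimizes a maximum of affine functions with $\delta^{-2/3}$ linear systems [4, 8]. For uniformly convex objectives, the usual restart argument lowers this to $\delta^{-1/3}$. Interior point methods need a number of systems proportional to the square root of the number of constraints [16] or of their rank [12]. Near the solution, accuracy $\delta$ corresponds to rank $\delta^{-d/(2\beta)}$, which suggests the count $\delta^{-d/(4\beta)}$ if the reduction to that rank is free.

We obtain an exponent that is smaller than both $1/3$ and $d/(4\beta)$, for all $d$ and $\beta$. Throughout, let
$$\rho:=3+\frac{4\beta}{d}.$$
Our results are the following.

- Under Assumption 2.1, a feasible control of accuracy $\delta$ can be computed with $O(\delta^{-1/\rho}|\ln\delta|^{2+1/\rho})$ Newton systems, where $1/\rho=d/(3d+4\beta)$. No phase one is needed, and nothing is assumed about the active set or strict complementarity (Theorem 3.5, Corollary 3.6).
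- If $U$ is infinite-dimensional and $Y$ satisfies a scaling condition, then every deterministic method that accesses $B$ only through Newton systems needs at least $c\,\delta^{-1/\rho}$ of them in the worst case (Theorem 4.4). For every $d$ and $\beta$ there are spaces that satisfy this condition.

Thus the exponent is sharp for the problem class of [11] in this model. For Poisson's equation in three dimensions with $Y=H^2(\Omega)\cap H_0^1(\Omega)$ and general $B$, it equals $3/11$. The lower bound does not cover randomized methods or methods that exploit a particular known $B$. We count exact solves in function space and do not address discretization.

Our method uses one barrier term on each of $N^2$ small patches. States oscillate little on a patch, so a proximal term [17] of weight $N$ restores self-concordance down to $\varepsilon\approx N^{-\rho}$. That quadratic terms can have this effect is known from generalized self-concordance [3, 19]. That proximal iterates have small second differences on average, and can therefore be extrapolated, was used for variational inequalities in [21]; see also [7]. We show that a single energy estimate controls both the extrapolation error and the change of the multipliers. A predictor with clipped multipliers then makes the two costs add rather than multiply. The lower bound uses a resisting oracle [14] that hides new columns orthogonally to earlier queries, in the spirit of [9]. The additional difficulty is that a Newton system may weight the hidden columns arbitrarily.

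Section 2 introduces the barrier problems. Section 3 presents and analyzes the method, and section 4 contains the lower bound.

## 2. A self-concordant proximal barrier

### 2.1. Preliminaries

**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$ is a bounded domain that satisfies the cone condition [1], and $0<\beta\le1$.
- $U$ is a Hilbert space, $Y$ and $Z$ are Banach spaces, and $Y\hookrightarrow C^{0,\beta}(\overline\Omega)$.
- $A\in\mathcal L(Y,Z)$ is invertible, $B\in\mathcal L(U,Z)$, $g\in Z$, and $y_a\in C^{0,\beta}(\overline\Omega)$.
- $\alpha>0$, and $Q$ is continuous, quadratic, and convex.
- A pair $(y^\circ,u^\circ)$ and $\tau^\circ>0$ are given with $Ay^\circ+Bu^\circ=g$ and $y^\circ-y_a\ge\tau^\circ$.

This assumption is in force in sections 2 and 3. Let $y(u)$ be the state of $u$, and set
$$S:=-A^{-1}B,\qquad s(u):=y(u)-y_a,\qquad j(u):=Q(y(u),u)+\tfrac\alpha2\|u\|_U^2 .$$
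We equip $U$ with the equivalent scalar product $(h,k):=j''[h,k]$. The norm $\|\cdot\|$, gradients, and adjoints refer to this product. Note that $\|h\|^2\ge\alpha\|h\|_U^2$. The unique optimal control is denoted by $\bar u$. We fix a number $M\ge1$, known to the method, with
$$
\|\nabla j(u^\circ)\|\le M,\quad \frac1{\tau^\circ}\le M,\quad \|s(u^\circ)\|_{C^{0,\beta}}\le M,\quad \|Sh\|_{C^{0,\beta}}\le M\|h\|\ \ (h\in U).\tag{2.1}
$$
In sections 2 and 3, all constants depend only on $M$, $\Omega$, and $\beta$.

**Definition 2.2.** A *Newton system* is a problem
$$\min\ q(y,u)\quad\text{s.t.}\quad Ay+Bu=g,$$
where $q$ is a continuous quadratic functional on $Y\times U$ such that $q''[(y,u),(y,u)]\ge\gamma\|u\|_U^2$ for some $\gamma>0$ and all $(y,u)$. Solving it means obtaining the unique minimizer $(y,u)$.

This covers the Newton steps of [11] as well as state and adjoint solves.

### 2.2. Patch functionals

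Fix an integer $N\ge3$ and let $n:=N^2$.

**Lemma 2.3.** There are a constant $C_\Omega\ge1$, independent of $N$, and nonempty open sets $\omega_1,\dots,\omega_n\subset\Omega$ whose union is dense in $\Omega$, such that
$$\operatorname{diam}\omega_i\le C_\Omega N^{-2/d},\qquad \pi_i\big(\overline B(\xi,C_\Omega t)\big)\ge t^d/C_\Omega\quad(\xi\in\omega_i,\ 0<t\le1).$$
Here $\pi_i$ is the normalized Lebesgue measure on $\omega_i$.

*Proof.* Divide a fixed cube containing $\Omega$ into $m^d$ equal subcubes, where $m:=\lfloor N^{2/d}\rfloor$. Each $x\in\Omega$ is the vertex of a convex cone $\mathcal C_x\subset\Omega$ congruent to a fixed finite cone. Let $K_x$ be the interior of $x+(\mathcal C_x-x)/m$. For each subcube that meets $\Omega$, take the union of the $K_x$ over the points $x\in\Omega$ of that subcube. Repeat sets if necessary to obtain $n$ of them.

These sets have diameter $O(1/m)$, and their union is dense since $x\in\overline{K_x}$. If $\xi\in K_x$, then $\xi+t(K_x-\xi)\subset K_x$. This set contains $\xi$, has diameter $O(t)$, and has volume a fixed multiple of $t^dm^{-d}$. This proves the measure estimate. ∎

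**Definition 2.4.** For $w\in C(\overline\Omega)$ we set
$$\psi_i(w):=\min_{\sigma>0}\Big\{-\ln\sigma+\int e^{\sigma-w}\,d\pi_i\Big\}.$$
If $\sigma_i$ is the minimizer, we call $\nu_i:=e^{\sigma_i-w}$ the *multiplier* on $\omega_i$ and $\lambda_i:=\int\nu_i\,d\pi_i$ its *mass*. We write $\nu(w):=(\nu_1,\dots,\nu_n)$.

The optimality condition for $\sigma$ reads $\sigma_i=1/\lambda_i$. Hence,
$$w=\frac1{\lambda_i}-\ln\nu_i\quad\text{on }\omega_i.\tag{2.2}$$
We write $\operatorname{osc}_ih:=\sup_{\omega_i}h-\inf_{\omega_i}h$.

**Lemma 2.5.** The functional $\psi_i$ is smooth and convex, and for all $w,h\in C(\overline\Omega)$ we have
$$\psi_i'(w)[h]=-\int\nu_ih\,d\pi_i,\qquad \psi_i''(w)[h,h]=\min_{c\in\mathbb R}\Big\{\lambda_i^2c^2+\int\nu_i(c-h)^2d\pi_i\Big\},\tag{2.3}$$
$$|\psi_i'''(w)[h,h,h]|\le\Big(3\sqrt{\psi_i''(w)[h,h]}+\operatorname{osc}_ih\Big)\,\psi_i''(w)[h,h].\tag{2.4}$$

*Proof.* We drop the index. Then $\psi=\varphi\circ m$ with $m(w):=-\ln\int e^{-w}d\pi$ and $\varphi(m):=\min_\sigma(e^{\sigma-m}-\ln\sigma)$. From $m=1/\lambda-\ln\lambda$ we obtain
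$$\varphi'=-\lambda,\qquad\varphi''=\frac{\lambda^2}{1+\lambda},\qquad|\varphi'''|=\frac{\lambda^3(2+\lambda)}{(1+\lambda)^3}\le2(\varphi'')^{3/2}.$$
Let $\bar h$, $V$, and $V_3$ be the mean, the variance, and the third central moment of $h$ under $\lambda^{-1}\nu\,d\pi$. The first three derivatives of $m$ in the direction $h$ are $\bar h$, $-V$, and $V_3$; cf. [11, Lemma 3.10]. Thus,
$$\psi'=-\lambda\bar h,\qquad\psi''=\varphi''\bar h^2+\lambda V,\qquad\psi'''=\varphi'''\bar h^3-3\varphi''\bar hV-\lambda V_3 .$$
Evaluating the minimum in (2.3) gives the same expression for $\psi''$. Set $a:=\sqrt{\varphi''}\,|\bar h|\le\sqrt{\psi''}$. Since $\sqrt{\varphi''}\le\lambda$ and $|V_3|\le V\operatorname{osc}h$, we have $|\psi'''|\le2a^3+(3a+\operatorname{osc}h)\lambda V$. This implies (2.4). ∎

For two multiplier families $\nu,\nu'$ with masses $\lambda_i,\lambda_i'$ we define
$$\mathcal D(\nu,\nu'):=\sum_i\Big[\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i\lambda_i'}+\int(\nu_i'-\nu_i)\ln\frac{\nu_i'}{\nu_i}\,d\pi_i\Big],$$
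$$\operatorname{dist}(\nu,\nu')^2:=\sum_i\Big[\ln^2\frac{\lambda_i'}{\lambda_i}+4\int\big(\sqrt{\nu_i'}-\sqrt{\nu_i}\big)^2d\pi_i\Big].$$
Clearly, $\operatorname{dist}$ is a metric. For $a,b>0$ we have $(a-b)^2/(ab)\ge\ln^2(a/b)$ and $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$. Together with (2.2), this yields for $\nu=\nu(w)$ and $\nu'=\nu(w')$
$$\operatorname{dist}(\nu,\nu')^2\le\mathcal D(\nu,\nu')=-\sum_i\int(\nu_i'-\nu_i)(w'-w)\,d\pi_i.\tag{2.5}$$

### 2.3. The barrier problems and their self-concordance

Let
$$L:=M(C_\Omega N^{-2/d})^\beta,\qquad\varepsilon_*:=L^2/N^3=M^2C_\Omega^{2\beta}N^{-\rho}.$$
We assume that $N$ is so large that $\varepsilon_*\le1$, and we note that $\varepsilon_*\ge N^{-7}$. From now on, $\varepsilon\in[\varepsilon_*,1]$. Then
$$\operatorname{osc}_i(Sh/\varepsilon)\le L\|h\|/\varepsilon\le\sqrt{N^3/\varepsilon}\,\|h\|\qquad(h\in U).\tag{2.6}$$

**Definition 2.6.** For a *parameter* $p=(\varepsilon,z)\in[\varepsilon_*,1]\times U$ we set
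$$f_\varepsilon(u):=j(u)+\frac\varepsilon n\sum_i\psi_i\big(s(u)/\varepsilon\big),\qquad F_p(u):=\frac n\varepsilon\Big(f_\varepsilon(u)+\frac N2\|u-z\|^2\Big).$$
We denote by $u_p$ the minimizer of $F_p$, by $\nu_p:=\nu(s(u_p)/\varepsilon)$ its multiplier, and by
$$r_p:=\nabla f_\varepsilon(u_p)=N(z-u_p)$$
its *residual*. The Newton decrement of $F_p$ at $v$ is $\mathcal N_p(v):=\sup_{h\neq0}F_p'(v)[h]/\|h\|_{F_p''(v)}$.

The functional $F_p$ is finite on all of $U$, since the barrier acts only on the slack variables $\sigma_i$. With the pairing $\langle\nu,y\rangle:=\frac1n\sum_i\int\nu_iy\,d\pi_i$, we have $\nabla f_\varepsilon(u)=\nabla j(u)-S^*\nu(s(u)/\varepsilon)$.

**Lemma 2.7.** The functional $4F_p$ is self-concordant. Moreover, the following holds for $v\in U$.

1. If $\mathcal N_p(v)\le\frac14$, then $\frac{N^3}\varepsilon\|v-u_p\|^2+\operatorname{dist}\big(\nu(s(v)/\varepsilon),\nu_p\big)^2\le2\mathcal N_p(v)^2$.
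2. If $R:=\|v-u_p\|_{F_p''(u_p)}\le\frac18$, then $\mathcal N_p(v)\le2R$.
3. If $\mathcal N_p(v)\le\frac14$, then the next Newton iterate $v^+$ satisfies $\mathcal N_p(v^+)\le8\mathcal N_p(v)^2$.

*Proof.* We have
$$F_p''(u)[h,h]=\frac{n(N+1)}\varepsilon\|h\|^2+\sum_i\psi_i''\big(s(u)/\varepsilon\big)[Sh/\varepsilon,Sh/\varepsilon].$$
Thus (2.4) and (2.6) give $|F_p'''(u)[h,h,h]|\le4\|h\|_{F_p''(u)}^3$. This is the self-concordance of $4F_p$.

We use three standard facts about a self-concordant function $F$ on $U$ with invertible Hessians and local norms $\|\cdot\|_u$.

- For $\|k\|_u<1$, we have $(1-\|k\|_u)\|h\|_u\le\|h\|_{u+k}\le\|h\|_u/(1-\|k\|_u)$ [11, Lemma 2.12].
- For all $k$, we have $(F'(u+k)-F'(u))[k]\ge\|k\|_u^2/(1+\|k\|_u)$. This is [15, Theorem 4.1.7], applied on a line.
- A Newton step turns a decrement $\mathcal N<1$ into one that is at most $\mathcal N^2/(1-\mathcal N)^2$ [11, Lemma 2.21].

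Passing from $F_p$ to $F=4F_p$ doubles local norms and decrements. The third fact yields (3). The second gives $\|v-u_p\|_{F_p''(v)}\le2\mathcal N_p(v)$, and hence $F_p'(v)[v-u_p]\le2\mathcal N_p(v)^2$. By (2.5), the left-hand side equals $\frac{n(N+1)}\varepsilon\|v-u_p\|^2+\mathcal D(\nu(s(v)/\varepsilon),\nu_p)$. This proves (1). Finally, the first fact gives
$$F_p'(v)[h]\le\int_0^1\frac{R\,\|h\|_{F_p''(u_p)}}{(1-2tR)^2}\,dt\le\frac{R}{(1-2R)^2}\|h\|_{F_p''(v)},$$
which proves (2). ∎

### 2.4. A priori estimates

**Lemma 2.8.** There is a constant $C_1\ge1$ such that every parameter $p$ with $\|r_p\|\le8M$ satisfies the following, where $\nu:=\nu_p$.

1. $\|u_p-u^\circ\|\le10M$, $\ \frac1n\sum_i\lambda_i\le C_1$, and $\ln\nu_i\le C_1\ln N$ on $\omega_i$ for all $i$.
2. $s(u_p)\ge-C_1\varepsilon\ln N$ in $\overline\Omega$.
3. $j(u_p)-j(\bar u)\le\frac12\|r_p\|^2+2\varepsilon$.

*Proof.* Write $u:=u_p$, $R:=\|u-u^\circ\|$, and $\bar\lambda:=\frac1n\sum_i\lambda_i$. From (2.2) and $-t\ln t\le1$ we infer $\langle\nu,s(u)\rangle\le2\varepsilon$. Since $\nabla j(u)=r_p+S^*\nu$, we obtain
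$$R^2=(\nabla j(u^\circ)-r_p,u^\circ-u)-\langle\nu,s(u^\circ)-s(u)\rangle\le9MR-\tau^\circ\bar\lambda+2 .$$
Hence $R\le10M$, $\bar\lambda\le23M^3$, and $\|s(u)\|_{C^{0,\beta}}\le11M^2$.

Let $\xi\in\omega_i$ and $t:=C_\Omega^{-1}(\varepsilon/(11M^2))^{1/\beta}$. On $\omega_i\cap\overline B(\xi,C_\Omega t)$ we have $\nu_i\ge\nu_i(\xi)/e$. Lemma 2.3 therefore gives
$$\nu_i(\xi)\le eC_\Omega t^{-d}\lambda_i\le23eC_\Omega M^3N^2t^{-d}.$$
As $\varepsilon\ge N^{-7}$, this proves (1) with a computable $C_1$. Assertion (2) follows from (1), (2.2), and the density of the patches. For (3), we use $s(\bar u)\ge0$ in
$$j(\bar u)=j(u)+(r_p,\bar u-u)+\tfrac12\|\bar u-u\|^2+\langle\nu,s(\bar u)-s(u)\rangle\ge j(u)-\tfrac12\|r_p\|^2-2\varepsilon.\qquad∎$$

The relative change of $\varepsilon$ in one outer iteration will be
$$\theta:=\frac1{3C_1^2N\ln N}.$$
The next lemma shows that the residual behaves like a monotone operator, up to a small defect, when $\varepsilon$ changes.

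**Lemma 2.9.** Let $p=(\varepsilon,z)$ and $p'=(\varepsilon',z')$ be parameters with $\varepsilon=(1+\vartheta)\varepsilon'$, $0\le\vartheta\le\theta$, and $\|r_p\|\le8M$. Then
$$(r_{p'}-r_p,u_{p'}-u_p)\ge\|u_{p'}-u_p\|^2+\frac{\varepsilon'}n\Big(\frac12\mathcal D(\nu_p,\nu_{p'})-\frac{\vartheta^2}{\theta^2}\Big).$$

*Proof.* Let $\nu:=\nu_p$, $\nu':=\nu_{p'}$, $w:=s(u_p)/\varepsilon$, and $w':=s(u_{p'})/\varepsilon'$. Then $S(u_{p'}-u_p)=\varepsilon'(w'-w-\vartheta w)$. By (2.2) and (2.5), the left-hand side of the assertion equals
$$\|u_{p'}-u_p\|^2+\frac{\varepsilon'}n\Big(\mathcal D(\nu,\nu')+\vartheta\sum_i\Big[\frac{\lambda_i'-\lambda_i}{\lambda_i}-\int(\nu_i'-\nu_i)\ln\nu_i\,d\pi_i\Big]\Big).$$
We absorb the last sum into one half of $\mathcal D$. First,
$$\frac{(\lambda_i'-\lambda_i)^2}{2\lambda_i\lambda_i'}+\vartheta\frac{\lambda_i'-\lambda_i}{\lambda_i}\ge-\frac{\vartheta^2}2 .$$
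This is trivial if $\lambda_i'\ge\lambda_i$. Otherwise we use $\lambda_i\lambda_i'\le\lambda_i^2$ and complete the square.

Second, let $x:=\ln(\nu_i'/\nu_i)$ and $a:=\vartheta\ln\nu_i$. Lemma 2.8 shows $a\le\frac12$. Pointwise, we have
$$(\nu_i'-\nu_i)\Big(\frac x2-a\Big)=\nu_i(e^x-1)\Big(\frac x2-a\Big)\ge-\frac e2\,\nu_ia^2 .$$
Indeed, the product is negative only for $x$ between $0$ and $2a$. There, $|e^x-1|\le e|x|$ and $|x||x/2-a|\le a^2/2$.

Finally, Lemma 2.8 gives $\nu_i\ln^2\nu_i\le1+C_1^2\nu_i\ln^2N$. The total loss is thus at most
$$\vartheta^2\Big(\frac n2+\frac e2\,n\,(1+C_1^3\ln^2N)\Big)\le4\vartheta^2nC_1^3\ln^2N\le\frac{\vartheta^2}{\theta^2}.\qquad∎$$

## 3. A proximal path-following method

Throughout this section, $\eta:=1/32$.

### 3.1. A predictor with clipped multipliers

Consecutive minimizers are in general too far apart for a plain Newton step. We will, however, have two approximations: an extrapolated control $\hat u$ and the previous multiplier $\nu$. The first determines the new multiplier pointwise up to a constant factor. The second is close to it in the metric $\operatorname{dist}$. Clipping produces a multiplier with both properties.

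**Definition 3.1.** Let $p=(\varepsilon,z)$ be a parameter, let $\hat u\in U$, and let $\nu$ be a multiplier family with masses $\lambda_i$. Set
$$\hat\nu_i:=\lambda_i\frac{e^{-s(\hat u)/\varepsilon}}{\int e^{-s(\hat u)/\varepsilon}d\pi_i},\qquad\tilde\nu_i:=\min\big\{e^{2\eta}\hat\nu_i,\ \max\{e^{-2\eta}\hat\nu_i,\ \nu_i\}\big\}.$$
We denote by $\operatorname{Pred}(p,\hat u,\nu)$ the $u$-component of the minimizer over $U\times\mathbb R^n$ of
$$\mathcal M(u,\sigma):=\frac n\varepsilon\Big(j(u)+\frac N2\|u-z\|^2\Big)+\frac12\sum_i\Big[(\lambda_i\sigma_i-2)^2+\int\tilde\nu_i\Big(1+\sigma_i-\frac{s(u)}\varepsilon-\ln\tilde\nu_i\Big)^2d\pi_i\Big].$$

Up to constants, the last two terms are the quadratic Taylor models of $-\ln$ at $1/\lambda_i$ and of $\exp$ at $\ln\tilde\nu_i$. Each $\sigma_i$ can be eliminated explicitly, so the predictor costs one Newton system.

**Lemma 3.2.** If $\sqrt{N^3/\varepsilon}\,\|\hat u-u_p\|\le\eta$ and $\operatorname{dist}(\nu,\nu_p)\le\eta$, then $u^+:=\operatorname{Pred}(p,\hat u,\nu)$ satisfies $\mathcal N_p(u^+)\le\eta/4$.

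*Proof.* Write $\nu^*:=\nu_p$, with masses $\lambda_i^*$, and set $\sigma_i^*:=1/\lambda_i^*$ and $\xi_i:=\ln(\lambda_i/\lambda_i^*)$. Then $|\xi_i|\le\eta$, and (2.6) gives
$$|\ln(\hat\nu_i/\nu_i^*)|\le|\xi_i|+\operatorname{osc}_i\big(S(\hat u-u_p)/\varepsilon\big)\le2\eta .$$
Hence the clipping interval contains $\nu_i^*$. It follows that $\tilde\nu_i$ lies pointwise between $\nu_i$ and $\nu_i^*$, and that $x_i:=\ln(\nu_i^*/\tilde\nu_i)$ satisfies $|x_i|\le4\eta$.

Let $(u_p+h,\sigma^*+c)$ be the minimizer of $\mathcal M$, and set
$$H^2:=\frac{n(N+1)}\varepsilon\|h\|^2+\sum_i\Big[\lambda_i^2c_i^2+\int\tilde\nu_i(c_i-Sh/\varepsilon)^2d\pi_i\Big]=-\mathcal M'(u_p,\sigma^*)[(h,c)].$$
The pair $(u_p,\sigma^*)$ is stationary for the functional obtained from $F_p$ by not carrying out the minimizations in Definition 2.4. Subtracting the derivative of that functional, we find
$$H^2=-\sum_i2(\cosh\xi_i-1)\lambda_ic_i+\sum_i\int\tilde\nu_i(e^{x_i}-1-x_i)(c_i-Sh/\varepsilon)\,d\pi_i .$$
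In the given ranges, $2(\cosh\xi-1)\le2\eta|\xi|$ and $|e^x-1-x|\le5\eta|e^{x/2}-1|$. Moreover,
$$\tilde\nu_i(e^{x_i/2}-1)^2=\big(\sqrt{\nu_i^*}-\sqrt{\tilde\nu_i}\big)^2\le\big(\sqrt{\nu_i^*}-\sqrt{\nu_i}\big)^2 .$$
The Cauchy–Schwarz inequality thus yields $H\le\frac52\eta\operatorname{dist}(\nu,\nu^*)\le\frac52\eta^2$. Using $c_i$ as a trial value in (2.3), we obtain $\|h\|_{F_p''(u_p)}\le e^{2\eta}H\le3\eta^2$. Lemma 2.7 (2) now gives $\mathcal N_p(u^+)\le6\eta^2\le\eta/4$. ∎

### 3.2. The algorithm

Let $\varepsilon_k:=(1+\theta)^{-k}$, and let $K$ be the largest integer with $\varepsilon_K\ge\varepsilon_*$. We write $s^-:=\min\{s,0\}$.

> **Algorithm PPF** (proximal path following)
>
> **Input:** $N\ge3$ with $\varepsilon_*\le1$.
>
> Set $v_0:=u^\circ$, $z_0:=u^\circ+\nabla f_1(u^\circ)/N$, and $p_0:=(1,z_0)$.
>
> FOR $k=0,\dots,K-1$:
>
> - Set $z_{k+1}:=v_k$ and $p_{k+1}:=(\varepsilon_{k+1},z_{k+1})$.
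> - With $p(t)=(\varepsilon(t),z(t)):=(1-t)p_k+tp_{k+1}$, set $v_{k+1}:=\text{TRACK}(0,1,v_k)$.
>
> Apply Newton's method to $F_{p_K}$, starting at $v_K$, until an iterate $v$ satisfies $\mathcal N_{p_K}(v)\le\varepsilon_*$.
>
> Set $\iota:=\|s(v)^-\|_\infty$ and RETURN $u^N:=(\tau^\circ v+\iota u^\circ)/(\tau^\circ+\iota)$.

> **Algorithm TRACK**$(a,b,v)$ (subroutine for Algorithm PPF)
>
> Set $v^+:=\operatorname{Pred}\big(p(b),\ v+z(b)-z(a),\ \nu(s(v)/\varepsilon(a))\big)$.
>
> IF $\mathcal N_{p(b)}(v^+)\le\eta/4$, THEN RETURN $v^+$.
>
> ELSE *reject* $[a,b]$, set $c:=(a+b)/2$, and RETURN $\text{TRACK}(c,b,\text{TRACK}(a,c,v))$.

*Remark 3.3.* Computing $z_0$ costs one Newton system. Each call of TRACK costs two, not counting its recursive calls. All other states that are needed are affine combinations of states already computed. By (2.3), the barrier contributes to each system a pointwise weight on the state and one rank-one term per patch.

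### 3.3. Convergence and complexity

We abbreviate $u_k:=u_{p_k}$, $r_k:=r_{p_k}$, and $\gamma_k:=\|r_k\|^2/\varepsilon_k$. The following lemma is the core of the analysis. It shows that rejections are paid for by a decrease of the residual.

**Lemma 3.4.** Let $k<K$, and suppose that $\mathcal N_{p_k}(v_k)\le\eta/4$ and $\gamma_k\le9M^2$. Then there is $E_k\ge0$ such that iteration $k$ terminates after at most $24E_k/\eta^2$ rejections, and
$$\Big(1+\frac1{2N}\Big)\gamma_{k+1}+\frac{E_k}{2N}\le\gamma_k+\frac3N.\tag{3.1}$$

*Proof.* Let $e_k:=v_k-u_k$. Lemma 2.7 (1) and the definitions give
$$N^3\|e_k\|^2\le\frac{\eta^2}8\varepsilon_k,\qquad z_{k+1}-z_k=e_k-\frac{r_k}N,\qquad u_{k+1}-u_k=e_k-\frac{r_{k+1}}N.\tag{3.2}$$
For $0\le a<b\le1$, let $\Delta r$, $\Delta u$, and $\Delta z$ denote the increments of $r_{p(t)}$, $u_{p(t)}$, and $z(t)$ from $t=a$ to $t=b$. Then $\Delta u=\Delta z-\Delta r/N$, and $\varepsilon(a)=(1+\vartheta)\varepsilon(b)$ with $0\le\vartheta\le(b-a)\theta$.

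*Part I: Residuals on the segment.* For $a=0$, Lemma 2.9 gives $(\Delta r,\Delta u)\ge-1/n$, and thus $\|\Delta r\|^2\le N\|\Delta z\|\|\Delta r\|+1$. With (3.2) we infer
$$\|\Delta r\|\le N\|\Delta z\|+1\le\|r_k\|+2 .$$
Since $\|r_k\|\le3M$, we have $\|r_{p(t)}\|\le8M$ for all $t\in[0,1]$. Lemma 2.9 therefore applies to every subinterval.

*Part II: The energy of an interval.* Define
$$E(a,b):=\frac n{\varepsilon_k}(\Delta r,\Delta z)+(b-a)^2,\qquad E_k:=E(0,1).$$
Since $\frac23\varepsilon_k\le\varepsilon(b)\le\varepsilon_k$, Lemma 2.9 yields
$$E(a,b)\ge\frac N{\varepsilon_k}\|\Delta r\|^2+\frac{N^2}{\varepsilon_k}\|\Delta u\|^2+\frac13\mathcal D(\nu_{p(a)},\nu_{p(b)})\ge0.\tag{3.3}$$
As $z(t)$ is affine, the midpoint $c$ of $[a,b]$ satisfies $E(a,c)+E(c,b)=\frac12E(a,b)$. Hence the sum of $E$ over all dyadic subintervals of $[0,1]$ equals $2E_k$.

*Part III: Rejections.* Every call $\text{TRACK}(a,b,v)$ receives a point with $\mathcal N_{p(a)}(v)\le\eta/4$. Let $\hat u:=v+\Delta z$ and $\nu:=\nu(s(v)/\varepsilon(a))$. By Lemma 2.7 (1) and $\varepsilon(a)\le2\varepsilon(b)$,
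$$\sqrt{N^3/\varepsilon(b)}\,\|v-u_{p(a)}\|\le\eta/2,\qquad\operatorname{dist}(\nu,\nu_{p(a)})\le\eta/2 .$$
Suppose that $E(a,b)\le\eta^2/12$. Then (3.3) and (2.5) give
$$\sqrt{N^3/\varepsilon(b)}\,\|\Delta r/N\|\le\eta/2,\qquad\operatorname{dist}(\nu_{p(a)},\nu_{p(b)})\le\eta/2 .$$
Since $\hat u-u_{p(b)}=v-u_{p(a)}+\Delta r/N$, the hypotheses of Lemma 3.2 hold, and $[a,b]$ is not rejected. Each dyadic interval is visited at most once. By Part II, there are thus at most $24E_k/\eta^2$ rejections.

*Part IV: Proof of (3.1).* Let $a=0$ and $b=1$. By (3.2),
$$(\Delta r,r_k)=N(\Delta r,e_k)-\frac{\varepsilon_k}N(E_k-1).$$
Using Young's inequality and then (3.3), we obtain
$$
\begin{aligned}
\|r_{k+1}\|^2-\|r_k\|^2&=\|\Delta r\|^2+2N(\Delta r,e_k)-\frac{2\varepsilon_k}N(E_k-1)\\
&\le\frac32\|\Delta r\|^2+2N^2\|e_k\|^2-\frac{2\varepsilon_k}N(E_k-1)\\
&\le-\frac{\varepsilon_k}{2N}E_k-\frac32N\|\Delta u\|^2+2N^2\|e_k\|^2+\frac{2\varepsilon_k}N .
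\end{aligned}
$$
Also, $\|r_{k+1}\|^2/N=N\|e_k-\Delta u\|^2\le\frac32N\|\Delta u\|^2+3N\|e_k\|^2$. We add these inequalities and use $5N^2\|e_k\|^2\le\varepsilon_k/N$. This gives
$$\Big(1+\frac1N\Big)\|r_{k+1}\|^2+\frac{\varepsilon_k}{2N}E_k\le\|r_k\|^2+\frac{3\varepsilon_k}N .$$
Divide by $\varepsilon_k=(1+\theta)\varepsilon_{k+1}$. Since $\theta\le1/(3N)$, we have $(1+1/N)/(1+\theta)\ge1+1/(2N)$, and (3.1) follows. ∎

**Theorem 3.5.** Let Assumption 2.1 and (2.1) hold. There are $N_0$ and $C$, depending only on $M$, $\Omega$, and $\beta$, such that for every $N\ge N_0$ we have the following.

1. Algorithm PPF terminates after at most $CN\ln^2N$ Newton systems.
2. Its output is feasible, i.e., $y(u^N)\ge y_a$ in $\overline\Omega$.
3. The output satisfies
$$\frac\alpha2\|u^N-\bar u\|_U^2\le j(u^N)-j(\bar u)\le CN^{-3-4\beta/d}\ln N .$$

*Proof.* Choose $N_0\ge3$ such that $\varepsilon_*\le1$ for $N\ge N_0$.

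(1) By the choice of $z_0$, we have $u_0=v_0=u^\circ$. Since $s(u^\circ)\ge0$, the corresponding slacks satisfy $1/\sigma_i\le e^{\sigma_i}$, so that $\lambda_i\le2$. Thus $\|r_0\|\le3M$, i.e., $\gamma_0\le9M^2$. Because $9M^2\ge6$, inequality (3.1) preserves the bound $\gamma_k\le9M^2$. By induction, Lemma 3.4 applies to all $k<K$. Summing (3.1) yields
$$\sum_{k<K}E_k\le18M^2N+6K,\qquad\text{where}\quad K\le\frac{7\ln N}{\ln(1+\theta)}\le42\,C_1^2N\ln^2N .$$
Each rejection causes two further calls of TRACK. The loop therefore needs $O(N\ln^2N)$ Newton systems. By Lemma 2.7 (3), each of the final Newton steps divides the decrement by at least $16$. Hence there are $O(\ln N)$ of them.

(2) We have $(\tau^\circ+\iota)s(u^N)=\tau^\circ s(v)+\iota s(u^\circ)\ge0$.

(3) We know that $\varepsilon_K\le2\varepsilon_*$ and $\|r_K\|^2\le9M^2\varepsilon_K$. Lemma 2.8 gives
$$j(u_K)-j(\bar u)\le C\varepsilon_*,\qquad s(u_K)\ge-C\varepsilon_*\ln N,\qquad\|\nabla j(u_K)\|\le11M .$$
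Lemma 2.7 (1) shows $\|v-u_K\|\le\varepsilon_*$. Hence $j(v)-j(\bar u)\le C\varepsilon_*$ and $\iota\le C\varepsilon_*\ln N$. By convexity and $j(u^\circ)-j(\bar u)\le M^2/2$,
$$j(u^N)-j(\bar u)\le C\varepsilon_*+\frac\iota{\tau^\circ}\frac{M^2}2\le C\varepsilon_*\ln N .$$
Finally, $u^N$ is feasible, so $(\nabla j(\bar u),u^N-\bar u)\ge0$. Thus $j(u^N)-j(\bar u)\ge\frac12\|u^N-\bar u\|^2\ge\frac\alpha2\|u^N-\bar u\|_U^2$. ∎

**Corollary 3.6.** Under the assumptions of Theorem 3.5, run Algorithm PPF for $N=N_0,2N_0,4N_0,\dots$. Let $u^{(T)}$ be the last output obtained within a total of $T\ge3$ Newton systems, or $u^\circ$ if there is none. Then $u^{(T)}$ is feasible and
$$\frac\alpha2\|u^{(T)}-\bar u\|_U^2\le j(u^{(T)})-j(\bar u)\le CT^{-\rho}(\ln T)^{2\rho+1}.$$
In particular, $O(\delta^{-1/\rho}|\ln\delta|^{2+1/\rho})$ Newton systems suffice for accuracy $\delta\in(0,1/e)$.

*Proof.* The runs up to and including the one with input $N$ cost $O(N\ln^2N)$ systems in total. For large $T$, the last completed run therefore has $cT/\ln^2T\le N\le CT$, and Theorem 3.5 applies. Bounded $T$ is covered by enlarging $C$. ∎

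## 4. A matching lower bound

### 4.1. Setting and examples

We consider deterministic methods that know all data of (P) except $B$. Such a method chooses each Newton system as an arbitrary function of the earlier solutions. After $T$ systems it returns a control, which is again an arbitrary function of these solutions. By Remark 3.3, Algorithm PPF is of this type.

Auxiliary symbols are local to this section. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

Fix a closed cube in $\Omega$ and a function $\phi_0\in C_c^\infty(\Omega)$ with values in $[0,1]$ that equals $1$ on this cube. Fix also $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le\max\phi=1$. For $m\in\mathbb N$, divide the cube into $n:=m^d$ equal subcubes, and let $\phi_1,\dots,\phi_n$ be the rescaled copies of $\phi$ on them. Set
$$\Phi c:=m^{-\beta}\sum_{i=1}^nc_i\phi_i\qquad(c\in\mathbb R^n).$$

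**Assumption 4.1.** $\Omega$, $\beta$, $U$, $Y$, $Z$, and $A$ are as in Assumption 2.1, and $U$ is infinite-dimensional. Moreover, $C_c^\infty(\Omega)\subset Y$, and there is $C_Y$ with $\|\Phi c\|_Y\le C_Y|c|$ for all $m$ and $c$.

*Example 4.2.* The $\phi_i$ have disjoint supports. By scaling, the last condition therefore holds for the $C^{0,\beta}$-norm, and for the $W^{k,p}$-norm if $p\ge2$ and $k-d/p=\beta$. Thus Assumption 4.1 is satisfied in the following cases.

- $Y=Z=C^{0,\beta}(\overline\Omega)$ and $A=I$, for all $d$ and $\beta$.
- $A=-\Delta$, $Y=W_0^{1,p}(\Omega)$, and $Z=W^{-1,p}(\Omega)$ on a smooth domain, for $d\ge2$, $\beta<1$, and $p=d/(1-\beta)$.
- $A=-\Delta$, $Y=H^2(\Omega)\cap H_0^1(\Omega)$, and $U=Z=L^2(\Omega)$ on a smooth or convex domain, for $d=3$ and $\beta=\frac12$.

### 4.2. An auxiliary result

We need vectors that are orthogonal to a given subspace and close to a unit vector $e_i$. The next lemma is a relative of the fact that leverage scores sum to the rank; cf. [5].

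**Lemma 4.3.** Let $I$ be a finite set, let $V\subset\mathbb R^I$ be a subspace of dimension at most $k$, and let $\kappa>0$. If $\#I>8k/\kappa$, then there are $i\in I$ and $h\in\mathbb R^I$ with
$$e_i-h\perp V,\qquad|h|_\infty\le\kappa,\qquad|h|^2\le\kappa .$$

*Proof.* Suppose not. The compact convex set $\mathcal K:=\{h:|h|_\infty\le\kappa,\ |h|^2\le\kappa\}$ has the support function
$$x\mapsto\min\{\kappa|x'|_1+\sqrt\kappa\,|x''|:\ x=x'+x''\}.$$
For each $i$, separate $e_i$ strictly from $\mathcal K+V^\perp$. This gives a vector in $V$ whose $i$th entry is $1$ and at which the support function is less than $1$. These vectors are the rows of a matrix $\Lambda=\Lambda'+\Lambda''$ with unit diagonal and rank at most $k$. The rows of $\Lambda'$ have $\ell_1$-norm at most $1/\kappa$, and those of $\Lambda''$ have Euclidean norm at most $\kappa^{-1/2}$.

At least half of the columns of $\Lambda'$ have $\ell_1$-norm at most $2/\kappa$. Pass to the principal submatrices on these indices, whose number $l$ exceeds $4k/\kappa$. Then $\Lambda'$ has spectral norm at most $\sqrt2/\kappa$ by the Schur test, and $\Lambda''$ has Frobenius norm at most $\sqrt{l/\kappa}$. Let $\Pi$ be the orthogonal projection onto the range of $\Lambda$. Then
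$$l=\operatorname{tr}(\Pi\Lambda')+\operatorname{tr}(\Pi\Lambda'')\le\frac{\sqrt2\,k}\kappa+\sqrt{\frac{kl}\kappa}\le\Big(\frac{\sqrt2}4+\frac12\Big)l<l,$$
a contradiction. ∎

### 4.3. The lower bound

Fix orthonormal $v_0,v_1\in U$. For $T\in\mathbb N$, let $m:=\lceil(480T)^{2/d}\rceil$ and $\zeta:=m^{-\beta}/(240T)$. We use the data
$$\alpha=1,\quad g=0,\quad y_a=\phi_0-1,\quad Q(y,u)=(u,v_0-\zeta v_1)_U,\quad(y^\circ,u^\circ)=(\phi_0,v_0),\quad\tau^\circ=1.\tag{4.1}$$

**Theorem 4.4.** Let Assumption 4.1 hold. There are constants $c_0,C_B,M>0$, independent of $T$, with the following property. For every $T\in\mathbb N$ and every deterministic method as in section 4.1 that solves at most $T$ Newton systems, there is $B\in\mathcal L(U,Z)$ with $\|B\|\le C_B$ such that the following holds.

1. Problem (P) with the data (4.1) satisfies Assumption 2.1 and (2.1).
2. The control $u^{\rm out}$ returned by the method satisfies
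$$\|u^{\rm out}-\bar u\|_U^2\ge c_0T^{-3-4\beta/d},\qquad j(u^{\rm out})-j(\bar u)+\|s(u^{\rm out})^-\|_\infty\ge c_0T^{-3-4\beta/d}.$$

*Proof.* We may assume that exactly $T$ systems are solved. Let $\kappa:=80T/n$, so that $\kappa\le\frac12$. We construct orthonormal $v_0,\dots,v_{T+1}\in U$ and vectors $b_1,\dots,b_{T+1}\in\mathbb R^n$. With $x_l:=(u,v_l)_U$, we define
$$S_tu:=x_0\phi_0+\Phi\sum_{l=1}^tx_lb_l .$$
The final operator will be $S:=S_{T+1}$, that is, $B:=-AS$.

*Part I: Construction.* In round $t=1,\dots,T$ we choose $a_t,a_t'\in\mathbb R^n$ and $\gamma_t\in[0,1]$, and we set
$$b_t^\pm:=\gamma_ta_t'\pm a_t,\qquad b_t:=b_{t-1}^++b_t^-,\qquad\text{where } b_0^+:=0 .$$
The vectors $a_1,a_1',a_2,a_2',\dots$ will be orthonormal and orthogonal to $\mathbf 1$. We also maintain $P_t,P_t'\in\mathbb R^n$, starting from $P_0=P_0'=0$, such that
$$\sum_{l\le t}a_l\ge-P_t,\qquad\sum_{l\le t}\gamma_la_l'\ge-P_t',\qquad|P_t|_\infty,|P_t'|_\infty\le3\kappa,\qquad|P_t|^2,|P_t'|^2\le8\kappa t.\tag{4.2}$$

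At the start of round $t$, the vectors $v_0,\dots,v_t$ are fixed, and the method submits a functional $q_t$. For $c\in\mathbb R^n$ and $x\in\mathbb R^{t+1}$, define
$$\tilde q(c,x):=\min\{q_t(x_0\phi_0+\Phi c,u):\ (u,v_l)_U=x_l\text{ for }0\le l\le t\}.$$
This function is convex and quadratic. Hence
$$\nabla_c\tilde q(c,x)=Wc+k_*+\sum_{l=0}^tx_lk_l$$
with a symmetric positive semidefinite matrix $W$ and vectors $k_*,k_l\in\mathbb R^n$. Let $V$ be the span of

- $k_*$, $k_0$, $k_t+Wb_{t-1}^+$, and $k_l+Wb_l$ for $1\le l<t$;
- $\mathbf 1$, $P_{t-1}$, and $P_{t-1}'$;
- $a_l$, $a_l'$, and $\lambda_l$ for $1\le l<t$, where $\lambda_l$ is defined in (4.3) below.

Then $\dim V\le4t+2\le7T-1$. Let $I$ be the set of indices at which both $P_{t-1}$ and $P_{t-1}'$ have modulus at most $\kappa$. By (4.2), we have $\#I\ge n-16T/\kappa=64T/\kappa$.

Apply Lemma 4.3 with $k=7T$ to the restriction of $V$ to $I$. Then add the resulting vector to $V$ and apply the lemma again. After extension by zero and normalization, we obtain two orthonormal vectors that are orthogonal to $V$. Each has the form $\mu(e_i-h)$, where $0<\mu\le2$, $i\in I$, and $h$ is supported in $I$ with $|h|_\infty\le\kappa$ and $|h|^2\le\kappa$. Label them $a_t$ and $a_t'$ so that $a_t\cdot Wa_t\le a_t'\cdot Wa_t'$. Choose $\gamma_t\in[0,1]$ with $\gamma_t^2\,a_t'\cdot Wa_t'=a_t\cdot Wa_t$. Since $W$ is symmetric, this implies
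$$b_t^+\cdot Wb_t^-=0 .$$

If $a_t=\mu(e_i-h)$, set $P_t:=P_{t-1}+\mu h$. The first and third conditions in (4.2) remain valid for $P_t$. As $a_t\perp P_{t-1}$, we have $P_{t-1}\cdot h=(P_{t-1})_i\le\kappa$. Therefore $|P_t|^2\le|P_{t-1}|^2+8\kappa$. We obtain $P_t'$ from $\gamma_ta_t'$ in the same way. This establishes (4.2).

Now $S_t$ is defined. We answer with the minimizer $(y_t,u_t)$ of $q_t$ subject to $y=S_tu$, and we define $\lambda_t\in\mathbb R^n$ by
$$\lambda_t\cdot c:=\partial_yq_t(y_t,u_t)[\Phi c]\qquad(c\in\mathbb R^n).\tag{4.3}$$
To finish the round, choose a unit vector $v_{t+1}$ orthogonal to $v_0,\dots,v_t$ and to $u_1,\dots,u_t$. For $t=T$, the output is now determined, and we also require $v_{T+1}\perp u^{\rm out}$. Finally, set $b_{T+1}:=b_T^+/\sqrt T$.

*Part II: The answers are correct for $S$.* Fix $t\le T$ and use the notation of round $t$. Let $x_l:=(u_t,v_l)_U$ and $c:=\sum_{l=1}^tx_lb_l$. The state $S_tu$ depends only on the coordinates $x_0,\dots,x_t$ of $u$. Thus $u_t$ attains the minimum in the definition of $\tilde q(c,x)$, and
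$$\lambda_t=\nabla_c\tilde q(c,x)\in V+\mathbb R\,Wb_t^- .$$
Hence $b_t^+\perp\lambda_t$. All later $a_l,a_l'$ are orthogonal to $\lambda_t$ by construction. Consequently, $b_l\perp\lambda_t$ for all $l>t$.

By (4.3), we conclude that $\partial_yq_t(y_t,u_t)[Sh]=\partial_yq_t(y_t,u_t)[S_th]$ for all $h\in U$. Also $Su_t=S_tu_t=y_t$, since $u_t\perp v_l$ for $l>t$. So $(y_t,u_t)$ satisfies the optimality conditions of the $t$th Newton system for $S$. The method therefore returns $u^{\rm out}$ when it is applied to $B=-AS$.

*Part III: Proof of (1).* For $u\in U$, set $\tilde x_t:=x_t$ for $t\le T$ and $\tilde x_{T+1}:=x_{T+1}/\sqrt T$. Then $Su=x_0\phi_0+\Phi c$ with
$$c=\sum_{t=1}^T\Big[(\tilde x_{t+1}-\tilde x_t)a_t+(\tilde x_{t+1}+\tilde x_t)\gamma_ta_t'\Big].\tag{4.4}$$
Orthonormality yields $|c|\le2\|u\|_U$. Hence $\|S\|_{\mathcal L(U,Y)}\le\|\phi_0\|_Y+2C_Y$. Moreover, $s(v_0)\equiv1$, $\|\nabla j(v_0)\|\le3$, and $\|\cdot\|=\|\cdot\|_U$. This proves (1) and the bound on $B$.

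*Part IV: Proof of (2).* We have $j(u)=\frac12\|u\|_U^2+x_0-\zeta x_1$. At a point where $\phi_i=1$, the value of $s(u)$ is $x_0+m^{-\beta}c_i$. By (4.2), the vector $\nu:=3\kappa\mathbf 1+\sum_ta_t$ is nonnegative. It satisfies $\nu\cdot\mathbf 1=240T$ and, by (4.4), $\nu\cdot c=\tilde x_{T+1}-x_1$. With $\iota(u):=\|s(u)^-\|_\infty$ we obtain
$$0\le240T\big(x_0+\iota(u)\big)+m^{-\beta}(\tilde x_{T+1}-x_1).$$
Consequently,
$$j(u)+\iota(u)\ge-\zeta x_{T+1}/\sqrt T\qquad\text{for all }u\in U.\tag{4.5}$$

Next, let $X:=\zeta/(8T)$. Consider the control in the span of $v_0,\dots,v_{T+1}$ with $x_0=\zeta X/2$ and $\tilde x_1=\dots=\tilde x_{T+1}=X$. By (4.4), (4.2), and $n\ge(480T)^2$,
$$m^{-\beta}c_i\ge-6\kappa m^{-\beta}X=-\frac{240\cdot480\,T^2}n\,\zeta X\ge-x_0 .$$
Since also $x_0\ge0$, this control is feasible. Therefore,
$$j(\bar u)\le TX^2+\frac{\zeta^2X^2}8-\frac{\zeta X}2\le2TX^2-\frac{\zeta X}2=-\frac{\zeta^2}{32T}.$$
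Inequality (4.5) for $\bar u$ now gives $(\bar u,v_{T+1})_U\ge\zeta/(32\sqrt T)$. Since $u^{\rm out}\perp v_{T+1}$, this and (4.5) for $u^{\rm out}$ yield
$$\|u^{\rm out}-\bar u\|_U^2\ge\frac{\zeta^2}{1024\,T},\qquad j(u^{\rm out})+\iota(u^{\rm out})-j(\bar u)\ge\frac{\zeta^2}{32\,T}.$$
Finally, $m\le2(480T)^{2/d}$ implies that $\zeta^2/T$ is at least a fixed multiple of $T^{-3-4\beta/d}$. ∎

*Remark 4.5.* Under Assumption 4.1, Corollary 3.6 and Theorem 4.4 determine the worst-case number of Newton systems up to the factor $|\ln\delta|^{2+1/\rho}$. We do not know whether this factor can be removed.

*Remark 4.6.* For Poisson's equation with $Y=H^2(\Omega)\cap H_0^1(\Omega)$ and $d=2$, Theorem 3.5 applies with every $\beta<1$. The scaling condition in Assumption 4.1 holds with $\beta=1$, and the estimates in Theorem 4.4 (2) use only this condition and $Y\hookrightarrow C(\overline\Omega)$. Hence, for general $B$, the deterministic worst-case count is $\delta^{-1/5+o(1)}$ in this case.

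## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

[2] B. Azmi and A. De Marchi, *Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints*, arXiv:2609.13813, 2026.

[3] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010), pp. 384–414.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, arXiv:2003.08078, 2020.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, in Proc. ITCS, 2015.

[6] M. Hintermüller and K. Kunisch, *Feasible and noninterior path-following in constrained minimization with low multiplier regularity*, SIAM J. Control Optim., 45 (2006), pp. 1198–1221.

[7] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

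[8] I. Karmarkar, L. O'Carroll, and A. Sidford, *Fast, parallel, query-efficient binary classification*, arXiv:2607.04062, 2026.

[9] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria*, in Proc. COLT, 2025.

[10] F. Kruse, Ph.D. thesis, Technische Universität München; cited as reference 26 in [11].

[11] F. Kruse and M. Ulbrich, *A self-concordant interior point approach for optimal control with state constraints*, SIAM J. Optim., 25 (2015), pp. 770–806.

[12] Y. T. Lee and A. Sidford, *Path finding I: Solving linear programs with Õ(√rank) linear system solves*, arXiv:1312.6677, 2013.

[13] C. Meyer, A. Rösch, and F. Tröltzsch, *Optimal control of PDEs with regularized pointwise state constraints*, Comput. Optim. Appl., 33 (2006), pp. 209–228.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

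[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] Y. Nesterov and A. Nemirovski, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[17] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[18] A. Schiela, *An interior point method in function space for the efficient solution of state constrained optimal control problems*, Math. Program., 138 (2013), pp. 83–114.

[19] T. Sun and Q. Tran-Dinh, *Generalized self-concordant functions: A recipe for Newton-type methods*, Math. Program., 178 (2019), pp. 145–213.

[20] L. Tunçel and A. Nemirovski, *Self-concordant barriers for convex approximations of structured convex sets*, Found. Comput. Math., 10 (2010), pp. 485–525.

[21] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.
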